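# Sharp Finite Sample Bounds for LSTD with Random Projections and Eligibility Traces

Claude

*Autonomous unpublished manuscript*

## Abstract

LSTD($\lambda$)-RP evaluates a policy by running least-squares temporal difference learning on a $d$-dimensional random projection of the features. We improve the total error bound that Li, Xia and Zhang proved for this algorithm, and we give matching lower bounds. For rewards bounded by one and a long enough trajectory of length $n$, the worst-case squared estimation error is, up to logarithms,
$$\frac{\sqrt{1-\lambda\gamma}}{(1-\gamma)^{7/2}}\cdot\frac dn .$$
This rate contains no eigenvalue and no mixing time, and it decreases with $\lambda$. To our knowledge it is new for ordinary LSTD($\lambda$) as well. The required trajectory length is linear in the horizon and in the mixing time, and the cost of projecting depends on the tail of the feature spectrum. With a small ridge term and $\lambda\ge\gamma$, the algorithm is minimax optimal up to logarithms over slowly mixing problems with bounded weight norm.

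## 1 Introduction

In policy evaluation one estimates the value function of a fixed policy from observed transitions. LSTD($\lambda$) [3] does this by solving a linear system, which is expensive when the number $D$ of features is large. Ghavamzadeh et al. [2] proposed, for $\lambda=0$, to compress the features first with a random matrix. Li, Xia and Zhang [1] added eligibility traces and bounded the total error of the resulting algorithm, LSTD($\lambda$)-RP. Both bounds deteriorate with the smallest eigenvalue of the Gram matrix, as do the analyses of LSTD on which they build [5, 6].

Sharper results are now known for methods without projections. To describe them, take rewards bounded by one, write $h=1/(1-\gamma)$, and let $\Lambda\ge d$ be the largest leverage of a $d$-dimensional feature map.

For averaged TD(0) with independent transitions, Li et al. [7] obtain a leading squared error of order $h^4\Lambda/n$ in the worst case. In the same model, Kobeissi and Berthier [8] remove the conditioning of the features. Their variance term is $h^2\sigma_0^2d/n$, where $\sigma_0^2$ is the largest conditional second moment of the temporal difference, and this can be of order $h^4d/n$. For kernel LSTD, Duan, Wang and Wainwright [9] and Duan and Wainwright [10] reach the cubic horizon dependence. Their bounds involve a uniform bound on the eigenfunctions, which in finite dimension plays the role of $\Lambda$ in a rate $h^3\Lambda/n$. Mou et al. [11] give instance-dependent bounds for TD($\lambda$) whose leading term is an asymptotic covariance.

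These results do not determine the worst-case error of LSTD($\lambda$) over $d$-dimensional features, or its dependence on $\lambda$. We settle this question up to logarithms and use the answer to improve the main theorem of [1].

*Algorithm.* We study the estimator of [1] with an optional ridge parameter $\rho\ge0$. The main theorem includes the original case $\rho=0$. A ridge of order $1/n$, up to logarithms, removes every condition on the spectrum.

*Theoretical Analysis.* The main result is Theorem 6.

1) Compared to [1], the squared estimation term falls from at least $h^4\ell\tau d^2/n$ to $h^{7/2}\ell^{-1/2}d/n$. Here $\ell=1/(1-\lambda\gamma)$ and $\tau$ is the mixing time. The required sample size and the projection term also improve.

2) Compared to the rates $h^4d/n$ and $h^3\Lambda/n$, we obtain $h^3\min\{d\sqrt{h/\ell},\Lambda\}/n$, with high probability and from one trajectory. Theorem 8 shows that this is tight for every $\lambda$ and across the range of $\Lambda$. In particular, the worst-case horizon exponent of LSTD(0) is $7/2$.

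3) The projection term is tight for the algorithm (Theorem 9). For $\lambda\ge\gamma$ and slowly mixing chains, the tuned bound is tight among all estimators (Theorem 10).

The main new ingredient is Lemma 2, a deterministic inequality for eligibility traces. It combines the pathwise view of LSTD [5], the Dirichlet form view of TD [12, 13], and the Sobolev inequality from Gallagher's proof of the large sieve [14]. We pair it with the total variance argument of [15], applied on windows of length $h$. Our treatment of the projection adapts the range finder argument of [16]. Bounds of this kind are known for compressed regression [17], and the regularizing effect of a spectral tail is familiar from [18].

## 2 Background

We write $\|\cdot\|$ for the Euclidean norm and the operator norm. The letters $C$ and $c$ denote positive absolute constants whose values may change, and $\tilde O$ hides logarithmic factors.

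### 2.1 Value Functions

The policy induces a Markov chain on a finite set $\mathcal X$, with transition matrix $P$ and positive stationary distribution $\mu$. The reward satisfies $|r(x)|\le R_{\max}$, and $\gamma\in(0,1)$. The value function solves $V=r+\gamma PV$ and is bounded by $V_{\max}=R_{\max}/(1-\gamma)$. Errors are measured by $\|f\|_\mu^2=\sum_x\mu(x)f(x)^2$.

Let $\phi:\mathcal X\to\mathbb R^D$ be the feature map, with $K=\max_x\|\phi(x)\|>0$. Put $f_\alpha=\alpha^T\phi$ and $m_\alpha=K\|\alpha\|$, and let $\Pi_{\mathcal F}$ be the orthogonal projection onto $\mathcal F=\{f_\alpha\}$. The Gram matrix $F=\mathbb E_\mu\phi\phi^T$ has eigenvalues $\sigma_1\ge\dots\ge\sigma_D=\nu_F\ge0$. We set $\sigma_j=0$ for $j>D$, and
$$T_k=\sum_{j>k}\sigma_j\le K^2 .$$

### 2.2 LSTD($\lambda$)

For $\lambda\in[0,1]$, define
$$a=\lambda\gamma,\qquad h=\frac1{1-\gamma},\qquad \ell=\frac1{1-a},\qquad \gamma_\lambda=\frac{\gamma-a}{1-a}=1-\frac\ell h,\qquad c_\lambda=\frac1{\sqrt{1-\gamma_\lambda^2}} .$$
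LSTD($\lambda$) estimates the fixed point of a projected multi-step Bellman operator. That operator is a $\gamma_\lambda$-contraction, and $c_\lambda$ is its classical approximation factor (see [4] and [1, Remark 2]). We will often use
$$1\le\ell\le h,\qquad c_\lambda\ge1,\qquad \frac h{2\ell}\le c_\lambda^2\le\frac h\ell. \tag{1}$$

### 2.3 LSTD with Random Projections

Let $H\in\mathbb R^{d\times D}$ have independent $\mathcal N(0,1/d)$ entries, independent of the trajectory. Put $\psi=H\phi$, $g_\theta=\theta^T\psi$ and $G=HFH^T$, and let $\nu_G$ be the smallest eigenvalue of $G$.

We recall the bound to be improved. Suppose that each feature is bounded by $L$, that $\nu_F>0$, and that $\sqrt D>\sqrt d+\sqrt{2\log(8/\delta)}$. Put
$$\Lambda_0=\frac{dL^2}{\nu_F}\Big(1-\sqrt{d/D}-\sqrt{2\log(8/\delta)/D}\Big)^{-2}\ \ge\ d .$$
By [2], $K^2/\nu_G\le\Lambda_0$ with probability at least $1-\delta/4$. Corollary 6 of [1] assumes exponential mixing, $d\ge15\log(16n/\delta)$, and a sample size of order $h^2\ell\tau\Lambda_0^2$ up to logarithms. It bounds the total error by
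$$\frac h\ell\Big[\|V-\Pi_{\mathcal F}V\|_\mu+\tilde O\Big(\frac{m_\alpha}{\sqrt d}\Big)\Big]+\tilde O\Big(V_{\max}h\Lambda_0\sqrt{\frac{\ell\tau}n}\Big),\qquad f_\alpha=\Pi_{\mathcal F}V. \tag{2}$$

## 3 Algorithm

We first record two deterministic properties of the Bellman equation along a trajectory. We then state the algorithm and split its error into two parts.

### 3.1 Bellman Equation along a Trajectory

Fix states $X_1,\dots,X_{n+1}$. For a function $f$, write $f_t=f(X_t)$, and let $\tilde f_t=\sum_{k=1}^ta^{t-k}f_k$ be its trace. Put $\langle f,e\rangle_n=\frac1n\sum_{t=1}^nf_te_t$, with norm $\|\cdot\|_n$. Let $S$ be the shift on $\mathbb R^n$, given by $(Sv)_t=v_{t+1}$ for $t<n$ and $(Sv)_n=0$. Define
$$M=(\gamma-a)S(I-aS)^{-1},\qquad Q(f)=\langle f,(I-M)f\rangle_n ,$$
where the matrices act on $(f_1,\dots,f_n)$.

**Lemma 1.** *We have $\|M\|\le\gamma_\lambda$ and $(\ell/h)\|f\|_n^2\le Q(f)\le2\|f\|_n^2$. For all $f$ and $e$,*
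$$\frac1n\sum_{t=1}^n\tilde f_t(e_t-\gamma e_{t+1})=\langle f,(I-M)e\rangle_n-\frac\gamma n\tilde f_ne_{n+1}. \tag{3}$$

The form $Q$ also controls the increments of the trace. A function with small $Q$ therefore cannot concentrate its trace on a few time steps.

**Lemma 2.** *Let $\mathcal J$ be a partition of $\{1,\dots,n\}$ into intervals with at least $h/2$ elements each. Then every $f$ satisfies*
$$\sum_{J\in\mathcal J}\max_{t\in J}\tilde f_t^{\,2}\le10\sqrt{h\ell}\;nQ(f).$$

The proofs are in Appendices B and C. Replacing each maximum by a sum would give $h\ell$ in place of $\sqrt{h\ell}$, and would lead to the rate $h^4d/n$.

### 3.2 LSTD($\lambda$)-RP Algorithm

The algorithm draws $H$, updates $z_t=az_{t-1}+\psi(X_t)$ from $z_0=0$, and computes
$$\hat A=\frac1n\sum_{t=1}^nz_t\big(\psi(X_t)-\gamma\psi(X_{t+1})\big)^T,\qquad \hat\theta=(\hat A+\rho I)^{-1}\frac1n\sum_{t=1}^nz_tr(X_t). \tag{4}$$
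It returns $\hat V=g_{\hat\theta}$. For $d\le D$ the cost is $O(d^3+ndD)$. When $\rho=0$ this is the estimator of [1], with $n$ counting transitions.

We compare $\hat V$ with the noise-free solution on the same trajectory,
$$\bar V=g_{\bar\theta},\qquad \bar\theta=(\hat A+\rho I)^{-1}\frac1n\sum_{t=1}^nz_t\big(V(X_t)-\gamma V(X_{t+1})\big). \tag{5}$$
We call $\|\hat V-\bar V\|_\mu$ the *estimation error* and $\|\bar V-V\|_\mu$ the *approximation error*. Their sum bounds the *total error* $\|\hat V-V\|_\mu$.

The total error is the same quantity as in [1], but [1] splits it at the population fixed point. The two splittings agree when $\rho=0$ and $V$ lies in the span of $\psi$, since then $\bar V=V$.

## 4 Theoretical Analysis

We first give a sample size at which (4) is well defined. We then bound the three errors and prove lower bounds. One assumption suffices, and it follows from those of [1].

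**Assumption 1.** *$X_1\sim\mu$, and $\beta(k)=\sum_x\mu(x)\|P^k(x,\cdot)-\mu\|_{TV}$ tends to zero.*

Fix $\delta\in(0,1)$, $\rho\ge0$ and a comparison vector $\alpha\in\mathbb R^D$. Put
$$\iota=\log\frac{16n}\delta,\qquad \tau=\min\Big\{k\ge1:\beta(k)\le\frac\delta{16n}\Big\},\qquad \eta=\sqrt{\frac{h+\tau\iota}n}.$$
Under exponential mixing, $\tau$ is polylogarithmic in $n/\delta$. With $G_\rho=G+\rho I$, define the leverage parameter
$$\Lambda=\max\Big\{1,\ \min\Big\{\max_x\psi(x)^TG_\rho^{-1}\psi(x),\ \frac{16K^2}{\nu_G+\rho}\Big\}\Big\}, \tag{6}$$
and set $\Lambda=\infty$ if $G_\rho$ is singular. For a large enough absolute constant $C_0$, our sample size condition is
$$n\ge C_0\Lambda(h+\tau\iota). \tag{7}$$

**In Theorems 3–6 we assume Assumption 1 and $15\iota\le d\le n$.** All four hold on a single event $\mathcal E$, which has probability at least $1-\delta$ over $H$ and the trajectory.

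### 4.1 Uniqueness of the Sample-Based Solution

**Theorem 3.** *On $\mathcal E$, condition (7) implies that $\hat A+\rho I$ is invertible. On $\mathcal E$ we also have $\nu_G\ge T_{9d}/(18d)$, so (7) holds whenever*
$$n\ge C(h+\tau\iota)\max\Big\{1,\frac{K^2}{\rho+T_{9d}/d}\Big\}. \tag{8}$$

The proof is in Appendix D. The theorem has three consequences.

1) In the setting of [1], $\Lambda\le16\Lambda_0$ with high probability. The sample size therefore drops from $\tilde O(h^2\ell\tau\Lambda_0^2)$ to $\tilde O((h+\tau)\Lambda_0)$.

2) Even for $\rho=0$, condition (8) involves only the total mass of the spectral tail. The eigenvalue $\nu_F$ may be zero.

3) If $\rho=16C_0K^2\eta^2$, then (7) holds for every feature map once $n\ge C_0(h+\tau\iota)$.

### 4.2 Estimation Error Bound

A single temporal difference can have variance of order $V_{\max}^2$, but the total variance over $h$ consecutive steps is of the same order. Lemma 2 limits the weight that a trace can put on the noisy steps. Appendix E turns these two observations into the following bound.

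**Theorem 4.** *On $\mathcal E$, if (7) holds, then*
$$\|\hat V-\bar V\|_\mu\le C\iota V_{\max}\sqrt{\frac{h\min\{c_\lambda d,\Lambda\}}n}.$$

For $R_{\max}=1$, the square of this bound is $\tilde O(h^{7/2}\ell^{-1/2}d/n)$ by (1).

*Remark 1.* Theorem 4 also holds for ordinary LSTD($\lambda$) with any fixed feature map $\psi$ of dimension $d\le n$. In that case the entry $16K^2/(\nu_G+\rho)$ is omitted from (6), and the condition $d\ge15\iota$ is not needed.

### 4.3 Approximation Error Bound

**Theorem 5.** *On $\mathcal E$, if (7) holds, then*
$$\|\bar V-V\|_\mu\le(1+C\eta\sqrt\Lambda)\,c_\lambda\|V-f_\alpha\|_\mu+Cc_\lambda\Big[\|\alpha\|\sqrt{\frac{T_{\lfloor d/4\rfloor}}d+\rho}+\eta(m_\alpha+V_{\max})\Big].$$

The proof is in Appendix F. The projection term $\|\alpha\|\sqrt{T_{\lfloor d/4\rfloor}/d}$ is at most $m_\alpha/\sqrt d$, and it is smaller when the spectrum decays. Since $\alpha$ is arbitrary, one may also trade accuracy for a smaller weight norm.

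### 4.4 Total Error Bound

Adding Theorems 4 and 5 gives the main result.

**Theorem 6.** *Let Assumption 1 hold, and let $15\iota\le d\le n$. Fix $\lambda\in[0,1]$, $\rho\ge0$ and $\alpha\in\mathbb R^D$. With probability at least $1-\delta$, if (7) or (8) holds, then*
$$\begin{aligned}\|\hat V-V\|_\mu\le{}&(1+C\eta\sqrt\Lambda)\,c_\lambda\|V-f_\alpha\|_\mu+Cc_\lambda\Big[\|\alpha\|\sqrt{\frac{T_{\lfloor d/4\rfloor}}d+\rho}+\eta(m_\alpha+V_{\max})\Big]\\&+C\iota V_{\max}\sqrt{\frac{h\min\{c_\lambda d,\Lambda\}}n}.\end{aligned} \tag{9}$$

This bound implies (2). Take $\rho=0$, $f_\alpha=\Pi_{\mathcal F}V$ and $n\ge16C_0\Lambda_0(h+\tau\iota)$. Then $\eta\le d^{-1/2}$ and $\|V-f_\alpha\|_\mu\le V_{\max}$. On the event $\Lambda\le16\Lambda_0$, the right side of (9) is therefore at most
$$c_\lambda\Big[\|V-\Pi_{\mathcal F}V\|_\mu+\frac{Cm_\alpha}{\sqrt d}\Big]+\tilde O\Big(c_\lambda V_{\max}\sqrt{\frac{\Lambda_0(h+\tau)}n}\Big),$$
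and $c_\lambda\le\sqrt{h/\ell}$. Tuning $d$ and $\rho$ gives a bound with no spectral quantity at all.

**Corollary 7.** *Let Assumption 1 hold. Let $m\ge\max\{m_\alpha,V_{\max}\}$, $B=m/V_{\max}$ and $n\ge CB^2(h+\tau\iota)$. Choose*
$$\rho=16C_0K^2\eta^2,\qquad d=\big\lceil15\iota+B\sqrt{c_\lambda n/h}\,\big\rceil .$$
*Then, with probability at least $1-\delta$,*
$$\|\hat V-V\|_\mu^2\le C\Big[c_\lambda^2\|V-f_\alpha\|_\mu^2+\iota^3c_\lambda^{3/2}mV_{\max}\sqrt{\frac hn}+c_\lambda^2m^2\frac{h+\tau\iota}n\Big].$$

*Proof.* The hypotheses give $d\le n$ and (7). The square of (9) is at most $C$ times
$$c_\lambda^2\|V-f_\alpha\|_\mu^2+c_\lambda^2m^2(1/d+\eta^2)+\iota^2V_{\max}^2c_\lambda hd/n .$$
Substitute the value of $d$, and use $h\le n$ and $V_{\max}\le m$. ∎

We draw two conclusions.

1) Optimizing (2) gives $d\approx n^{1/3}$ and, when $V\in\mathcal F$, an error of order $n^{-1/6}$. Corollary 7 gives $d\approx n^{1/2}$ and an error of order $n^{-1/4}$, for every $\lambda$ and uniformly over the feature spectrum. For $\lambda=0$ this exponent appears in [2], with constants that depend on the smallest eigenvalue.

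2) If $\lambda\ge\gamma$, then $\ell\ge h/2$ and $c_\lambda^2\le2$. Long traces thus reduce both the approximation bound and the estimation bound.

### 4.5 Lower Bounds

The first result shows that Theorem 4 is tight up to logarithms, including both branches of the minimum.

**Theorem 8.** *Let $\gamma\ge1/2$, $\lambda\in[0,1]$, $D\ge d\ge2$, $s\in[1,c_\lambda]$ and $\rho=0$. There is a problem with $\beta(k)\le2e^{-k/(Ch)}$ such that, almost surely, $V$ lies in the span of $\psi$ and $\Lambda\le18sd$, and such that*
$$\liminf_{n\to\infty}\mathbb P\Big(\|\hat V-V\|_\mu^2\ge c\,V_{\max}^2\frac{h\,sd}n\Big)\ge\frac12 .$$
*The same holds for ordinary LSTD($\lambda$) with $d$ features.*

The choice $s=c_\lambda$ gives the rate in the abstract. The bound (2) suggests that the estimation error grows with $\lambda$. This can happen on a given problem, but the order of the worst case decreases with $\lambda$.

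The second result shows that the projection term needs the factor $c_\lambda$.

**Theorem 9.** *Let $\gamma\in(0,1)$, $\lambda\in[0,1]$, $d\ge4$ and $\rho=0$. There is a problem with $V=f_\alpha\ne0$, $T_{\lfloor d/4\rfloor}\le1$ and $K^2=1+c_\lambda^2/d$ such that, with probability at least $2/3$,*
$$\lim_{n\to\infty}\|\hat V-V\|_\mu\ge\frac{c_\lambda\|\alpha\|}{13\sqrt d}.$$

The last result applies to all estimators. Its first term is of the type established in [9, 10]. We give a direct proof for the class used here.

**Theorem 10.** *Let $\gamma\ge1/2$, $m\ge2V_{\max}$ and $t_*\ge Ch$. Consider all problems with $|r|\le R_{\max}$, $\beta(k)\le2e^{-k/t_*}$, and $V=f_\alpha$ for some $\alpha$ with $m_\alpha\le m$. Every estimator $\check V$ that knows $\phi$ and observes $n$ transitions with their rewards satisfies*
$$\sup\ \mathbb E\|\check V-V\|_\mu^2\ge c\min\Big\{V_{\max}^2,\ mV_{\max}\sqrt{\frac hn}+\frac{m^2t_*}n\Big\}.$$

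On this class $\tau\le Ct_*\iota$, and the proofs remain valid with this upper bound in place of $\tau$. Apply Corollary 7 with $\lambda\ge\gamma$ and $\delta=1/n$, and clip the output to $[-V_{\max},V_{\max}]$. The resulting risk matches Theorem 10 up to logarithms. If $n$ is too small for the corollary, the lower bound is already $V_{\max}^2$ up to logarithms, and any clipped output matches it.

The three proofs are in Appendices G–I.

## 5 Conclusion and Future Work

We have improved the total error bound for LSTD($\lambda$)-RP and determined, up to logarithms, the worst-case estimation error of LSTD($\lambda$). Several questions remain. Theorems 8 and 9 are asymptotic in $n$, and we have not optimized the logarithms. The tuning in Corollary 7 needs bounds on $m$ and $\tau$. Theorem 10 does not cover classes whose mixing time is much shorter than the horizon.

# Appendix

## A Preparations

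**Fact A** (Gaussian estimates [23, 24]).

(i) $\mathbb P(\chi_k^2\le k/4)\le e^{-0.3k}$.

(ii) For a standard Gaussian vector $Z$ and a fixed matrix $W$, we have $\mathbb P(\|WZ\|>\|W\|_{\rm Frob}+x\|W\|)\le e^{-x^2/2}$.

(iii) Let $Z$ be a $p\times N$ standard Gaussian matrix with $N\ge p$. Its smallest singular value is at least $\sqrt N-\sqrt p-x$ with probability at least $1-e^{-x^2/2}$. For fixed $v$, the variable $v^T(ZZ^T)^{-1}v$ has the law of $\|v\|^2/\chi^2_{N-p+1}$. If $N\ge p+2$, its mean is $\|v\|^2/(N-p-1)$.

**Fact B** (blocking [20]). Any $N$ states of the stationary chain spaced $k$ steps apart have a joint law within total variation distance $(N-1)\beta(k)$ of $\mu^{\otimes N}$.

**Fact C** (matrix Chernoff bound [19]). Let $O_1,\dots,O_N$ be i.i.d. symmetric $p\times p$ matrices with $0\preceq O_i\preceq I$ and mean $\Sigma$. For $s\in(0,1]$ and $x>0$, with probability at least $1-2pe^{-x}$,
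$$\pm\sum_i(O_i-\Sigma)\preceq Ns\Sigma+(x/s)I .$$

To obtain this form, note that $\log\mathbb Ee^{\pm sO_i}\preceq(e^{\pm s}-1)\Sigma\preceq(\pm s+s^2)\Sigma$. Lieb's inequality, used as in [19, Section 3], gives $\mathbb E\operatorname{tr}\exp(\pm s\sum_i(O_i-\Sigma)-Ns^2\Sigma)\le p$. Now apply Markov's inequality.

**Fact D** (self-normalized bound [21, 22]). Let $(\mathcal A_t)$ be a filtration. Let $z_t$ be bounded $\mathcal A_t$-measurable vectors, and let $\xi_t$ be bounded $\mathcal A_{t+1}$-measurable scalars with $\mathbb E[\xi_t|\mathcal A_t]=0$. Put
$$\zeta=\sum_{t=1}^nz_t\xi_t,\qquad w_t=\xi_t^2+\mathbb E[\xi_t^2|\mathcal A_t],\qquad U=\sum_{t=1}^nw_tz_tz_t^T .$$
For a fixed $U_0\succ0$, with probability at least $1-e^{-x}$,
$$\zeta^T(U+U_0)^{-1}\zeta\le\log\det(I+U_0^{-1}U)+2x .$$

Indeed, the inequality $e^{y-y^2/2}\le1+y+y^2/2$ gives $\mathbb E\exp(v^T\zeta-v^TUv/2)\le1$ for every $v$. Integrate over $v\sim\mathcal N(0,U_0^{-1})$ and apply Markov's inequality.

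## B Proof of Lemma 1

Since $\|S\|\le1$, the Neumann series gives $\|M\|\le(\gamma-a)/(1-a)=\gamma_\lambda$. The bounds on $Q$ follow. For (3), use
$$\tilde f=(I-aS^T)^{-1}f,\qquad (I-aS)^{-1}(I-\gamma S)=I-M .$$
The vector $(e_t-\gamma e_{t+1})_{t\le n}$ equals $(I-\gamma S)e$, apart from an extra term $-\gamma e_{n+1}$ in its last coordinate. ∎

## C Proof of Lemma 2

Write $y_t=\tilde f_t$ and $y_0=0$, and put $\|\nabla y\|^2=\sum_{t=1}^n(y_t-y_{t-1})^2$.

**Step 1: An energy identity.** We have $nQ(f)=y^T(I-\gamma S)f$ and $f_t=y_t-ay_{t-1}$. Hence
$$\begin{aligned}nQ(f)&=\sum_{t=1}^n(y_t-\gamma y_{t-1})(y_t-ay_{t-1})\\&=\frac{\|y\|^2}{h\ell}+\frac{a+\gamma}2\|\nabla y\|^2+\Big(\frac{a+\gamma}2-a\gamma\Big)y_n^2 .\end{aligned}$$
All three terms are nonnegative, so $\|y\|^2\le h\ell\,nQ(f)$. Also $\|\nabla y\|^2\le16nQ(f)$. For $\gamma\ge1/2$ this follows from the middle term. For $\gamma<1/2$ it follows from $\|\nabla y\|^2\le4\|y\|^2$ and $h\ell\le4$.

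**Step 2: The maxima.** On an interval, the maximum of $y_t^2$ is at most its average plus its total variation. Therefore
$$\sum_J\max_{t\in J}y_t^2\le\frac2h\|y\|^2+\sum_{t=1}^n|y_t^2-y_{t-1}^2|\le\frac2h\|y\|^2+2\|y\|\|\nabla y\| .$$
By Step 1, this is at most $(2\ell+8\sqrt{h\ell})\,nQ(f)$. Finally, $\ell\le\sqrt{h\ell}$. ∎

## D Proof of Theorem 3

The event $\mathcal E$ is the intersection of the events constructed here and in Appendix E. Steps 1–3 concern only $H$.

**Step 1: A comparison function in the projected space.** Suppose $\alpha\ne0$. Let $k=\lfloor d/2\rfloor$ and $j=\lfloor d/4\rfloor$. Consider the span of $\alpha$ and the top $\min\{k,D\}$ eigenvectors of $F$. It has dimension $p\le k+1$. Let the columns of $W$ be an orthonormal basis of it, and put $P_\perp=I-WW^T$. Define
$$\theta=HW(W^TH^THW)^{-1}W^T\alpha,\qquad w=\frac{H^T\theta-\alpha}{\|\theta\|},\qquad u=g_\theta-V .$$

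By Fact A(iii), $\|\theta\|^2$ has the law of $d\|\alpha\|^2/\chi^2_{d-p+1}$. Since $d-p+1\ge d/2$, Fact A(i) gives $\|\theta\|\le3\|\alpha\|$, except with probability $e^{-0.15d}$.

Since $W^TH^T\theta=W^T\alpha$, we have $w=P_\perp H^T\theta/\|\theta\|$. The matrix $HP_\perp$ is independent of $HW$, so $w\sim\mathcal N(0,P_\perp/d)$. The matrix $P_\perp FP_\perp$ has trace at most $T_j$ and norm at most $\sigma_{k+1}\le T_j/(k+1-j)\le4T_j/d$. Fact A(ii) with $x=\sqrt d$ gives $\|F^{1/2}w\|\le3\sqrt{T_j/d}$, except with probability $e^{-d/2}$. Thus
$$\|\theta\|\le3\|\alpha\|,\qquad \|u\|_\mu\le\|V-f_\alpha\|_\mu+9\|\alpha\|\sqrt{T_j/d}. \tag{10}$$
If $\alpha=0$, take $\theta=0$, $w=0$ and $u=-V$.

**Step 2: An envelope.** Let
$$Y(x)=\frac{\|\psi(x)\|^2+(w^T\phi(x))^2}{16K^2},\qquad b=V_{\max}+13m_\alpha .$$
Using (6) and $u=f_\alpha-V+\|\theta\|w^T\phi$, we get
$$\psi^TG_\rho^{-1}\psi\le\Lambda\max\{Y,1\},\qquad u^2\le b^2\max\{Y,1\}, \tag{11}$$
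where the first inequality applies when $\Lambda<\infty$.

For each $x$, the Cauchy–Schwarz inequality gives
$$\mathbb E_He^{2dY(x)}\le\big(\mathbb Ee^{\chi_d^2/4}\,\mathbb Ee^{\chi_1^2/4}\big)^{1/2}=2^{(d+1)/4}\le e^{d/2}.$$
Also $Y\mathbf 1\{Y>1\}\le e^{2d(Y-1)}$. By Markov's inequality, except with probability $e^{-d/2}$,
$$\mathbb E_\mu[Y\mathbf 1\{Y>1\}]\le e^{-d}\le\frac\delta{16n}. \tag{12}$$

**Step 3: The smallest eigenvalue.** By rotation invariance, $G=d^{-1}\sum_i\sigma_iZ_iZ_i^T$ with independent standard Gaussian vectors $Z_i\in\mathbb R^d$. Group the indices into consecutive blocks of size $9d$. By Fact A(iii) with $x=\sqrt d$, block number $i$ contributes at least $\sigma_{9di}I$, except with probability $e^{-d/2}$.

By Markov's inequality, the failing blocks carry at most half of $\sum_{i\ge1}\sigma_{9di}$, except with probability $2e^{-d/2}$. Since $9d\sum_{i\ge1}\sigma_{9di}\ge T_{9d}$, we obtain $\nu_G\ge T_{9d}/(18d)$.

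Steps 1–3 fail with total probability at most $5e^{-d/15}\le5\delta/(16n)\le\delta/4$. From now on, fix an $H$ for which they succeed and (7) holds. Put $\epsilon=\eta\sqrt\Lambda\le C_0^{-1/2}$. For $v\in\mathbb R^d$, write
$$|v|_\mu^2=\|g_v\|_\mu^2+\rho\|v\|^2,\qquad |v|_n^2=\|g_v\|_n^2+\rho\|v\|^2 .$$

**Step 4: Empirical and population norms.** By (12), $Y(X_t)\le1$ for all $t\le n+1$, except with probability $\delta/8$. Then (11) gives
$$|g_v(X_t)|\le\sqrt\Lambda\,|v|_\mu,\qquad |v^Tz_t|\le\ell\sqrt\Lambda\,|v|_\mu,\qquad |u(X_t)|\le b. \tag{13}$$

Define
$$y=\mathbf 1\{Y\le1\}\Big(\frac{G_\rho^{-1/2}\psi}{\sqrt{2\Lambda}},\ \frac u{\sqrt2\,b}\Big)\in\mathbb R^{d+1},$$
so that $\|y\|\le1$. Let $\Sigma$ and $\hat\Sigma$ be its population and empirical second moment matrices.

Split $\{1,\dots,n\}$ into residue classes modulo $\tau$. Apply Facts B and C to each class, with $x=3\iota$ and each $s\in\{1/n,2/n,\dots,1\}$. The failure probability is at most $n\beta(\tau)+4n^3e^{-3\iota}\le\delta/8$. Summing over the classes gives, for all these $s$,
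$$\pm(\hat\Sigma-\Sigma)\preceq s\Sigma+(\omega^2/s)I,\qquad \omega^2=3\tau\iota/n .$$

For a unit vector $v'$, put $p=\|v'^Ty\|_\mu\le1$ and $\hat p=\|v'^Ty\|_n$. If $p\le\omega$, the choice $s=1$ gives $\hat p\le2\omega$. Otherwise, choose a grid point $s\in[\omega/p,2\omega/p]$, which gives $|\hat p^2-p^2|\le3\omega p$. In both cases $|\hat p-p|\le3\omega$.

Removing the indicator from $y$ leaves $\hat p$ unchanged. By (11) and (12), it changes $p$ by at most $n^{-1/2}$. After rescaling, we obtain for all $v\in\mathbb R^d$ and $x\in\mathbb R$
$$\big|\,\|g_v+xu\|_n-\|g_v+xu\|_\mu\big|\le C(\epsilon|v|_\mu+\eta b|x|). \tag{14}$$
Choose $C_0$ so that $\epsilon\le1/8$ and $C\epsilon\le1/2$ in (14). Then $\frac12|v|_\mu\le|v|_n\le\frac32|v|_\mu$.

**Step 5: Invertibility.** Put $q(v)=Q(g_v)+\rho\|v\|^2$. Lemma 1 and Step 4 give
$$\frac\ell{4h}|v|_\mu^2\le q(v)\le\frac92|v|_\mu^2. \tag{15}$$
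By (3), (13) and $h\Lambda/n\le\epsilon^2$,
$$v^T(\hat A+\rho I)v\ge q(v)-\frac{\ell\Lambda}n|v|_\mu^2\ge(1-4\epsilon^2)q(v)\ge\frac12q(v). \tag{16}$$
Hence $\hat A+\rho I$ is invertible. ∎

## E Proof of Theorem 4

Keep $H$ fixed, and let $\mathcal A_t=\sigma(X_1,\dots,X_t)$. Put
$$\xi_t=r(X_t)+\gamma V(X_{t+1})-V(X_t)=\gamma\big(V(X_{t+1})-PV(X_t)\big).$$
Define $\zeta$, $w_t$ and $U$ as in Fact D, and let $\Delta=\hat\theta-\bar\theta$. By (4) and (5), $(\hat A+\rho I)\Delta=\zeta/n$. So (16) gives
$$\frac n2\,q(\Delta)\le\Delta^T\zeta. \tag{17}$$

**Step 1: The variance in a window.** Since $n\ge h$, we can partition $\{1,\dots,n\}$ into intervals with between $h/2$ and $2h$ elements. The Bellman equation gives
$$\mathbb E[\xi_t^2|\mathcal A_t]=\big(\gamma^2P(V^2)-(V-r)^2\big)(X_t)\le\big(P(V^2)-V^2\big)(X_t)+\frac{2V_{\max}^2}h .$$
The first term telescopes in expectation. So for every interval $J$ of the partition and every $t\in J$,
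$$\mathbb E\Big[\sum_{k\in J,\,k\ge t}w_k\ \Big|\ \mathcal A_t\Big]\le10V_{\max}^2 .$$
Also $0\le w_t\le5V_{\max}^2$.

Cut $J$ each time the sum of the $w_t$ since the previous cut reaches $20V_{\max}^2$. By Markov's inequality, each further cut occurs with conditional probability at most $1/2$. Each piece has sum less than $25V_{\max}^2$. Hence $\mathbb P(\sum_{t\in J}w_t\ge25kV_{\max}^2)\le2^{-k}$.

Take $k=\lceil\iota/\log2\rceil\le2\iota$ and a union bound over the intervals. Except with probability $\delta/16$,
$$\sum_{t\in J}w_t\le50\iota V_{\max}^2\quad\text{for every }J. \tag{18}$$

**Step 2: The bound with $c_\lambda d$.** The trace of $g_v$ is $v^Tz_t$. So (18) and Lemma 2 give
$$v^TUv\le n\Gamma q(v),\qquad \Gamma=500\,\iota V_{\max}^2\sqrt{h\ell}.$$
Apply Fact D with $x=\iota$ and $U_0=n\Gamma(\ell/h)G_\rho$. By (15),
$$v^T(U+U_0)v\le5n\Gamma q(v),\qquad U\preceq\frac{9h}{2\ell}U_0 .$$
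As $h\le n$, the log-determinant is at most $d\iota$. Thus $\zeta^T(U+U_0)^{-1}\zeta\le3d\iota$.

By (17) and the Cauchy–Schwarz inequality, $\frac n2q(\Delta)\le\sqrt{15n\Gamma d\iota\,q(\Delta)}$. So $q(\Delta)\le60\Gamma d\iota/n$. Now (15) and (1) give
$$\|\hat V-\bar V\|_\mu^2\le\frac{4h}\ell q(\Delta)\le C\iota^2V_{\max}^2\frac{hc_\lambda d}n .$$

**Step 3: The bound with $\Lambda$.** By (13), $z_t^TG_\rho^{-1}z_t\le\ell^2\Lambda$. There are at most $2n/h$ intervals, so (18) gives
$$\operatorname{tr}(G_\rho^{-1}U)\le\Gamma':=100\,\iota V_{\max}^2\ell^2\Lambda n/h .$$
Apply Fact D with $x=\iota$ and $U_0=\Gamma'G_\rho$. Now $U\preceq U_0$, and the log-determinant is at most $1$. By (15) and (17),
$$\frac{n\ell}{8h}|\Delta|_\mu^2\le\sqrt{6\iota\Gamma'}\,|\Delta|_\mu .$$
Hence $\|\hat V-\bar V\|_\mu^2\le C\iota^2V_{\max}^2h\Lambda/n$.

The failure probabilities in Appendices D and E sum to at most $\delta/4+\delta/4+3\delta/16<\delta$. This completes the construction of $\mathcal E$.

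For Remark 1, skip Steps 1–3 of Appendix D and take $Y=0$, $u=-V$ and $b=V_{\max}$. Then (11) and (12) hold trivially, and the rest of the proof is unchanged. ∎

## F Proof of Theorem 5

Take $\theta$, $u$ and $b$ from Appendix D. In this proof, put $\Delta=\bar\theta-\theta$, $e=\bar V-V$ and $f=g_\Delta=e-u$. Define
$$N=|\Delta|_\mu,\qquad E^2=\|e\|_n^2+\rho\|\Delta\|^2,\qquad E_0^2=\|u\|_n^2+\rho\|\theta\|^2 .$$

**Step 1: The error on the trajectory.** Equation (5) says that $\frac1n\sum_tz_t(e_t-\gamma e_{t+1})+\rho\bar\theta=0$. Multiply by $\Delta^T$ and use (3):
$$\langle f,(I-M)e\rangle_n+\rho\Delta^T\bar\theta=\frac\gamma n\tilde f_ne_{n+1}.$$
We bound the left side from below using
$$2\langle f,e\rangle_n=\|f\|_n^2+\|e\|_n^2-\|u\|_n^2,\qquad 2\langle f,Me\rangle_n\le\|f\|_n^2+\gamma_\lambda^2\|e\|_n^2,$$
and $2\Delta^T\bar\theta\ge\|\Delta\|^2-\|\theta\|^2$. We bound the right side by (13). This gives
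$$c_\lambda^{-2}\|e\|_n^2+\rho\|\Delta\|^2\le E_0^2+\frac{2\ell}n(\sqrt\Lambda N+b)^2 .$$
Multiply by $c_\lambda^2\ge1$, use $c_\lambda^2\ell\le h$, and take square roots:
$$E\le c_\lambda E_0+2\epsilon N+2\eta b. \tag{19}$$

**Step 2: The error under $\mu$.** We have $N\le2|\Delta|_n\le2(E+E_0)$. Together with (19) and $\epsilon\le1/8$, this gives $N\le8c_\lambda E_0+8\eta b$. Applying (14) to $e=g_\Delta+u$ yields
$$\|e\|_\mu\le E+C(\epsilon N+\eta b)\le(1+C\epsilon)c_\lambda E_0+C\eta b .$$
Applying (14) to $u$ yields $E_0\le\|u\|_\mu+C\eta b+\sqrt\rho\|\theta\|$. Substituting (10) proves the theorem. ∎

## G Proof of Theorem 8

The construction puts a noisy transition at the peak of a slowly varying feature. This is the case in which Lemma 2 is tight.

**Step 1: The chain.** Let $w=\lceil h/s\rceil$. By (1),
$$\ell\le\sqrt{h\ell}\le w\le\min\{h+1,\,2h/s\}.$$
The chain alternates between excursions and two reward states $\pm1$.

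- An excursion has a type $i\in\{1,\dots,d-1\}$ and a sign $\varepsilon$, drawn independently and uniformly.
- It passes through positions $j=-w,\dots,w$, one per step, with zero reward.
- On the move from position $0$ to position $1$, a fair sign $\omega$ is drawn and stored in the state.
- After position $w$, the chain enters reward state $\omega$, whose reward is $\omega R_{\max}$. At each step it stays there with probability $\gamma$, and otherwise starts a new excursion.

Since $h\ge2$, the mean cycle length $2w+1+h$ is at most $5h$. Each pair of type and position has stationary probability
$$p=\frac1{(d-1)(2w+1+h)}\ge\frac1{5hd},$$
and the reward states have total mass at least $1/5$.

From any state, the following has probability at least $c$. The chain reaches a reward state, leaves it within $\lceil h\rceil$ steps, draws $\omega=+1$, and then stays in reward state $+1$ until time $\lceil10h\rceil$. Doeblin's condition therefore gives $\beta(k)\le2e^{-k/(Ch)}$.

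By symmetry, $V=0$ at positions $j\le0$. Hence $V=\omega V_{\max}/(1+\gamma)$ in reward state $\omega$. On the move from position $0$ to position $1$,
$$|\xi_t|=\frac{\gamma^{w+1}V_{\max}}{1+\gamma}\ge\frac{V_{\max}}{32},$$
because $w+1\le2h$ and $\gamma^h\ge1/4$.

**Step 2: The features.** For $i<d$, let $\phi_i=\varepsilon(1-|j|/w)$ on excursions of type $i$, and $\phi_i=0$ elsewhere. Let $\phi_d=V/V_{\max}$, and let the other $D-d$ features vanish.

The first $d$ columns of $H$ are almost surely independent. For $\rho=0$, both the output and the leverage are invariant under an invertible change of features. We may therefore work with $\psi=(\phi_1,\dots,\phi_d)$.

Extend the chain to negative times, and let $z_t^\infty=\sum_{k\ge0}a^k\psi(X_{t-k})$. This differs from $z_t$ by $O(a^t)$. Put
$$A=\mathbb E\,z_t^\infty\big(\psi(X_t)-\gamma\psi(X_{t+1})\big)^T,\qquad \Omega=\mathbb E\,\xi_t^2z_t^\infty(z_t^\infty)^T .$$
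Flipping $\varepsilon$ on all excursions of type $i$ preserves the law of the chain, the rewards and $V$. Among the features, it changes only the sign of $\phi_i$. So $G$, $A$ and $\Omega$ are diagonal.

For $i<d$ we have $G_{ii}=p(2w^2+1)/(3w)\in[2pw/3,\,pw]$. Also $G_{dd}\ge1/20$. At most one of $\phi_1,\dots,\phi_{d-1}$ is nonzero at any state, so
$$\Lambda\le\frac3{2pw}+20\le18sd .$$

**Step 3: The asymptotic variance.** Let $D_{i,k}=\frac12\mathbb E(\phi_i(X_{t+k})-\phi_i(X_t))^2$. Expanding the trace gives
$$A_{ii}=\frac\ell hG_{ii}+(\gamma-a)\sum_{k\ge1}a^{k-1}D_{i,k}>0 .$$
For $i<d$, the triangle inequality gives $D_{i,k}\le k^2D_{i,1}=k^2p/w$. Use $\gamma-a\le1/\ell$, $\sum_kk^2a^{k-1}\le2\ell^3$ and $w^2\ge h\ell$ to obtain
$$A_{ii}\le\frac{p\ell w}h+\frac{2p\ell^2}w\le\frac{3p\ell w}h .$$

At position $0$ of a type $i$ excursion, the current excursion contributes to coordinate $i$ of the trace the sign $\varepsilon$ times
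$$\sum_{k=0}^wa^k\Big(1-\frac kw\Big)\ge\frac\ell2\big(1-e^{-w/(2\ell)}\big)\ge\frac\ell6 .$$
The contribution of earlier excursions is independent of $\varepsilon$. Therefore $\Omega_{ii}\ge p(\ell/6)^2(V_{\max}/32)^2$.

Here $\bar V=V$. The ergodic theorem gives $\hat A\to A$, and the martingale central limit theorem gives $\zeta/\sqrt n\Rightarrow\mathcal N(0,\Omega)$. Thus
$$n\|\hat V-V\|_\mu^2\Rightarrow\sum_{i=1}^d\frac{G_{ii}\Omega_{ii}}{A_{ii}^2}Z_i^2,$$
where the $Z_i$ are independent standard Gaussians. For $i<d$, the coefficient is at least $cV_{\max}^2h^2/w$, and $h^2/w\ge hs/2$. The median of $\chi^2_{d-1}$ is at least $cd$, which completes the proof. ∎

## H Proof of Theorem 9

Let $N=2d+2$. A state is a triple $(\omega,i,\varepsilon)$, where $\omega$ and $\varepsilon$ are signs and $i\in\{1,\dots,N\}$. At each step, $(i,\varepsilon)$ is redrawn uniformly, and $\omega$ flips independently with probability $(1-\gamma)/2$. The reward is $\omega R_{\max}$, so $V=\omega R_{\max}/(1-\gamma^2)$.

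Take the features $\phi_0=c_\lambda\omega/\sqrt d$ and $\phi_k=\varepsilon\mathbf 1\{i=k\}$ for $1\le k\le N$. Then $V=f_\alpha$ with $\alpha$ supported on coordinate $0$. Also $F=\operatorname{diag}(c_\lambda^2/d,\,I_N/N)$, so $T_1\le1$.

In the original features, the population LSTD($\lambda$) matrix is $A=\operatorname{diag}(A_{00},I_N/N)$, where
$$A_{00}=\frac{c_\lambda^2}d\cdot\frac{1-\gamma^2}{1-a\gamma}\le\frac{c_\lambda^2}d\cdot\frac{2\ell}h\le\frac2d .$$
By the ergodic theorem, $\hat\theta\to(HAH^T)^{-1}HA\alpha$ almost surely.

Write $H=[H_0,H']$, where $H_0$ is column $0$. By the Sherman–Morrison formula, the limiting coefficient of $\phi_0$ is $\alpha_0x/(1+x)$, where
$$x=A_{00}N\,H_0^T(H'H'^T)^{-1}H_0 .$$
Fact A(iii) gives $\mathbb Ex=A_{00}Nd/(N-d-1)\le4$. Hence $x\le12$ with probability at least $2/3$. The features are orthogonal, so on this event the limiting error is at least $|\alpha_0|\,\|\phi_0\|_\mu/13$. ∎

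## I Proof of Theorem 10

Put $B=m/V_{\max}\ge2$. We use two families of problems indexed by $\omega\in\{\pm1\}^N$. In both, the features are the indicators of the states, so $m_\alpha^2=\sum_xV(x)^2$. In both, $\mu$ does not depend on $\omega$, and there is a set $\mathcal X_0$ of states $(i,\varepsilon)$, with $i\le N$ and $\varepsilon=\pm1$, on which $V(i,\varepsilon)=v\varepsilon\omega_i$ for some $v>0$.

Suppose that changing one coordinate of $\omega$ changes the law of the data by at most $3/4$ in total variation. Then Assouad's lemma [25] bounds the maximal risk from below by $v^2\mu(\mathcal X_0)/8$.

**Step 1: Transition noise.** Put
$$x^2=\tfrac18\min\{1,B\sqrt{h/n}\},\qquad N=\Big\lceil\frac{B^2}{8x^2}\Big\rceil\le\frac{B^2}{4x^2}.$$
The reward is zero on $\mathcal X_0$, and two further states $\pm$ have rewards $\pm R_{\max}$. The chain stays in place with probability $\gamma$ and otherwise jumps. From $(i,\varepsilon)$ it jumps to $\pm$ with probabilities $(1\pm x\varepsilon\omega_i)/2$. From $\pm$ it jumps to a uniform state of $\mathcal X_0$.

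Then $\mu(i,\varepsilon)=1/(4N)$, $V(\pm)=\pm V_{\max}/(1+\gamma)$ and $v=x\gamma V_{\max}/(1+\gamma)^2$. Hence $m_\alpha^2\le(2+2Nx^2)V_{\max}^2\le m^2$.

After two or more jumps, the state is uniform on $\mathcal X_0$ or on $\{\pm\}$, according to the parity of the number of jumps. This gives
$$\beta(k)\le\gamma^k+k(1-\gamma)\gamma^{k-1}+(2\gamma-1)^k\le(2+2k/h)e^{-k/h}.$$
Since also $\beta(k)\le1$, we get $\beta(k)\le2e^{-k/(Ch)}$. So these problems belong to the class.

The Kullback–Leibler divergence between neighbouring problems is
$$\frac n{2Nh}\,x\log\frac{1+x}{1-x}\le\frac{2nx^2}{Nh}\le\frac14 .$$
By Pinsker's inequality, the total variation condition holds. The risk is therefore at least $c\min\{V_{\max}^2,\,mV_{\max}\sqrt{h/n}\}$.

**Step 2: Unvisited states.** Put $N=\lfloor B^2/2\rfloor\ge2$ and $p=\min\{1/(2N),\,t_*/(2n)\}$. Let $\mu(i,\varepsilon)=p/2$, and put the remaining mass on one extra state with zero reward. Set
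$$r(i,\varepsilon)=\varepsilon\omega_iR_{\max},\qquad P=(1-1/t_*)I+t_*^{-1}\mathbf 1\mu^T .$$
Then $\beta(k)\le e^{-k/t_*}$ and $V=r/(1-\gamma+\gamma/t_*)$. So $v\ge V_{\max}/2$ and $m_\alpha^2\le2NV_{\max}^2\le m^2$.

The data depend on $\omega_i$ only if one of the states $(i,\pm1)$ is visited. This has probability at most $p(1+n/t_*)\le3/4$. The risk is therefore at least
$$NpV_{\max}^2/32\ge c\min\{V_{\max}^2,\,m^2t_*/n\}.$$
Taking the larger of the two bounds proves the theorem. ∎
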